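\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\bR{\mathbb{R}}
\newcommand\bN{\mathbb{N}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cP{\mathcal{P}}
\newcommand\cT{\mathcal{T}}
\newcommand\eps{\varepsilon}
\newcommand\leqc{\leq_c}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\core}{cc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mcov}{MCov}

\title{Stretched Brownian Motion: the threshold for almost sure convergence of dual optimising sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu\leqc\nu$ be an irreducible pair of probabilities on $\bR^d$ with finite second moments. Schachermayer and Siorpaes \cite{SS25} proved that normalised dual optimising sequences for the Stretched Brownian Motion from $\mu$ to $\nu$ converge in $\nu$-measure. We determine when this can be improved to almost sure convergence. Given $0<\eps_n\to0$, all such sequences with duality gaps at most $\eps_n$ converge $\nu$ a.s.\ if and only if $\sum_n\eps_n<\infty$ or $\nu$ gives full mass to its convex core. We also find the best pointwise upper bound for their limits. Finally, for $d\geq2$ we show that they can be unbounded at $\nu$ a.e.\ point outside the core if $\sum_n\eps_n^{\lfloor d/2\rfloor}=\infty$, and that no exponent below $\lfloor (d+1)/3\rfloor$ has this property for all pairs.
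\end{abstract}

\section{Introduction}

Quoted option prices reveal the risk-neutral law of an asset at a handful of maturities, and a model has to fill in the dynamics between two consecutive ones. The Bass local volatility model \cite{CHL21} joins the two laws $\mu,\nu$ by the martingale which stays closest to Brownian motion. This martingale, the Stretched Brownian Motion (SBM), solves the Martingale Benamou--Brenier problem of \cite{BBHK20,HT19}. For irreducible marginals it is generated by a single convex function $\psi$, the optimiser of a dual problem \cite{BBST25}, and in practice it is computed iteratively \cite{AMP23,JLO23}. One would thus like to know in which sense an almost optimal convex function is close to $\psi$.

In the interior of the convex hull of $\spt\nu$, dual optimising sequences converge pointwise after an affine normalisation \cite{BBST25}. For reducible pairs this holds on almost every relatively open component, provided the duality gaps are summable \cite{ST24}. However, all the mass of $\nu$ may lie on the boundary, where the best general result we know of is the convergence in $\nu$-measure proved in \cite{SS25}. We identify exactly how far that result can be pushed towards almost sure and pointwise convergence.

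\medskip
We first fix the notation. Let $\cP_q(\bR^d)$ be the set of Borel probabilities with finite $q^{th}$ moment, and $\cP_q^x(\bR^d)$ the subset of those with barycentre $x$. Let $\gamma$ be the standard Gaussian law, and let $\mcov(p,\gamma)$ be the supremum of $\bE\langle Y,Z\rangle$ over $Y\sim p$, $Z\sim\gamma$. Throughout, $\mu\leqc\nu$ belong to $\cP_2(\bR^d)$ and form an \emph{irreducible} pair: whenever $\mu(A),\nu(B)>0$, some martingale transport from $\mu$ to $\nu$ charges $A\times B$. As in \cite[Assumption 3.1]{BBST25}, we suppose w.l.o.g.\ that $\spt\nu$ affinely spans $\bR^d$. We write $C$ for its closed convex hull and $I$ for the interior of $C$.

The SBM is the martingale transport $\mu(dx)\pi_x(dy)$ from $\mu$ to $\nu$ which maximises $\int\mcov(\pi_x,\gamma)\mu(dx)$. For a Borel convex $f:\bR^d\to[0,\infty]$ which is $\mu$ a.s.\ finite, put
\begin{align}
\varphi^f(x)&:=\inf_{p\in\cP_2^x(\bR^d)}\Big(\int f\,dp-\mcov(p,\gamma)\Big),\notag\\
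\Delta_x(f)&:=\int f\,d\pi_x-\mcov(\pi_x,\gamma)-\varphi^f(x)\geq0,
\qquad \Delta(f):=\int\Delta_x(f)\,\mu(dx).\label{eq:gap}
\end{align}
Thus $\Delta(f)$ is the \emph{duality gap}, i.e.\ the excess of the dual functional at $f$ over the optimal value.\footnote{For $f\notin L^1(\nu)$ the dual functional can depend on the martingale transport used to define it \cite{BHP26}; we always use the SBM. The sequences in our constructions lie in $L^1(\nu)$, where this choice is immaterial. It is also shown in \cite{BHP26} that a Bass martingale need not be optimal. We only use that the SBM of an irreducible pair is a Bass martingale.}

By \cite[Theorems 1.4 and 7.6, Corollary 7.7]{BBST25} (see also \cite[Proposition 2.1]{BHP26}), we have $\mu(I)=1$, and there is a lower semicontinuous convex $\psi\geq0$ with $\Delta(\psi)=0$ and $I\subseteq\{\psi<\infty\}\subseteq C$. Its conjugate $v:=\psi^*$ is finite, and for $\mu$ a.e.\ $x$ there is $\zeta\in\bR^d$ such that
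\begin{equation}\label{eq:bass}
Y:=\nabla v(\zeta+Z)\sim\pi_x\in\cP_2^x(\bR^d),\qquad \bE\langle Y,Z\rangle=\mcov(\pi_x,\gamma),\qquad\text{where }Z\sim\gamma.
\end{equation}
In particular $\nu$, these $\pi_x$, and the image of Lebesgue measure under $\nabla v$ have the same null sets.

By a \emph{normalised sequence} we mean a sequence of Borel convex, $\mu$ a.s.\ finite functions $\psi_n\geq0$ such that $\Delta(\psi_n)\to0$ and $\psi_n\to\psi$ pointwise on $I\cup C^c$. These are the dual optimising sequences considered in \cite{SS25}. We call a normalised sequence \emph{regular} if each $\psi_n$ lies in the class $C_q^{\mathrm{aff}}(\bR^d)$ of \cite{BBST25}, i.e.\ it grows at most quadratically and $\psi_n-|\cdot|^2/2$ has an affine minorant. Regular sequences exist \cite[Theorem 7.8, Propositions 7.13 and 7.20]{BBST25}. According to \cite[Theorem 1]{SS25}, $\psi$ is $\nu$ a.s.\ finite and every normalised sequence satisfies
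\begin{equation}\label{eq:SS}
\psi_n\to\psi\ \text{ in $\nu$-measure},\qquad \liminf_n\psi_n\geq\psi\ \text{ on }\bR^d.
\end{equation}

Our answer involves a notion due to Csisz\'ar and Mat\'u\v{s}. The \emph{convex core} $\core(\lambda)$ of a finite Borel measure $\lambda$ on $\bR^d$ is the intersection of all convex Borel sets of full $\lambda$-measure. They prove in \cite{CM01} that $\core(\lambda)$ has at most countably many faces (so it is Borel), and that
\begin{equation}\label{eq:CM}
\core(\lambda)=\{y:\text{ there is }p\in\cP_1^y(\bR^d)\text{ with }p\ll\lambda\}.
\end{equation}
It follows that the closure of $\core(\lambda)$ contains $\spt\lambda$. We set $K:=\core(\nu)$, so that $I\subseteq K\subseteq C$. A \emph{rate} is a sequence of numbers $\eps_n>0$ tending to $0$. Here is our main result.

\begin{theorem}\label{thm:as}
Let $\mu\leqc\nu$ be an irreducible pair in $\cP_2(\bR^d)$.
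\begin{enumerate}
\item Every normalised sequence with $\sum_n\Delta(\psi_n)<\infty$ converges to $\psi$, $\nu$ a.s.
\item Every normalised sequence converges to $\psi$ at $\nu$ a.e.\ point of $K$.
\item For every rate with $\sum_n\eps_n=\infty$ there is a regular sequence with $\Delta(\psi_n)\leq\eps_n$ and
\[
\limsup_n\psi_n>\psi=\liminf_n\psi_n\qquad\nu\text{ a.e.\ on }K^c.
\]
\end{enumerate}
Hence, given a rate, all normalised sequences with $\Delta(\psi_n)\leq\eps_n$ converge $\nu$ a.s.\ if and only if $\sum_n\eps_n<\infty$ or $\nu(K)=1$.
\end{theorem}

The criterion does not involve $\mu$. As $K$ contains $I$ and the atoms of $\nu$, convergence is always almost sure when $d=1$. If instead $d\geq2$ and $\nu$ is uniform on a sphere, then $\nu(K)=0$ and convergence can fail $\nu$ a.e.

The criterion cannot be read off the support of $\nu$. For example, mix the uniform laws on a cube in $\bR^3$ and on a circle drawn inside one of its facets. Then $K$ misses the circle, so $\nu(K)<1$. Adding atoms at the four corners of that facet leaves the support unchanged, and gives $\nu(K)=1$.

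Our second result is the optimal counterpart of the inequality in \eqref{eq:SS}. It shows that at a prescribed point the speed of optimisation is irrelevant. With $\inf\emptyset=\infty$, define
\[
\overline\psi(y):=\inf\Big\{\int\psi\,dp:\ p\in\cP_1^y(\bR^d),\ p\ll\nu\Big\}.
\]

\begin{theorem}\label{thm:pt}
Let $\mu\leqc\nu$ be an irreducible pair in $\cP_2(\bR^d)$. Then $\{\overline\psi<\infty\}=K$, and every normalised sequence satisfies $\limsup_n\psi_n\leq\overline\psi$ on $\bR^d$. For every $y\in\bR^d$ and every rate there is a regular sequence with $\Delta(\psi_n)\leq\eps_n$ and $\psi_n(y)\to\overline\psi(y)$.
\end{theorem}

Since $\overline\psi=\infty$ outside $K$, one may expect that the upper limit in item 3 of Theorem \ref{thm:as} can be made infinite. This is so for $d=2,3$, but it fails in general for $d\geq5$. Unboundedness is governed by a second exponent, which grows linearly with the dimension.

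\begin{theorem}\label{thm:blow}
Let $d\geq2$.
\begin{enumerate}
\item For every irreducible pair in $\cP_2(\bR^d)$ and every rate with $\sum_n\eps_n^{\lfloor d/2\rfloor}=\infty$, there is a regular sequence with $\Delta(\psi_n)\leq\eps_n$ and $\limsup_n\psi_n=\infty$, $\nu$ a.e.\ on $K^c$.
\item There are a compactly supported irreducible pair, with $\mu$ a Dirac mass, and a compact set $\Gamma\subseteq K^c$ with $\nu(\Gamma)>0$, such that every normalised sequence with $\sum_n\Delta(\psi_n)^{\lfloor(d+1)/3\rfloor}<\infty$ satisfies $\limsup_n\psi_n<\infty$, $\nu$ a.e.\ on $\Gamma$.
\end{enumerate}
\end{theorem}

Taking $\eps_n=n^{-1/q}$ shows that the exponent in item 1 cannot be replaced by any $q<\lfloor(d+1)/3\rfloor$. It is therefore optimal for $d=2,3,5$. We do not determine the optimal exponent in the other dimensions.

\section{Proofs of Theorems \ref{thm:as}, \ref{thm:pt} and \ref{thm:blow}}

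We derive the theorems from four lemmas, which are proved in Section \ref{se:lemmas}. All our upper bounds come from the first one. As in \cite[Lemma 2]{SS25}, the idea is to compare $\pi_x$ with a law whose mass has been pulled into $I$. Here we move only the mass on which $\psi_n$ is too large, and obtain an error which is linear in the gap.

\begin{lemma}\label{le:est}
Let $(\psi_n)_n$ be a normalised sequence, and let $x\in I$ satisfy \eqref{eq:bass} and $\Delta_x(\psi_n)\to0$. Put $Y_t:=(1-t)Y+tx$. There is $b<\infty$ such that, for all large $n$ and all $t\in(0,1]$,
\[
\bE\Big[\big(\psi_n(Y)-\psi_n(Y_t)-t|Y-x|(|Z|+b)\big)^+\Big]\leq\Delta_x(\psi_n).
\]
\end{lemma}

To construct divergent sequences we will raise $\psi$ on parts of the boundary, which destroys lower semicontinuity. The next lemma turns such perturbations into regular sequences.

\begin{lemma}\label{le:reg}
Let $(\eps_n)_n$ be a rate and $\lambda\in\cP_1(\bR^d)$. Let $g_n\geq\psi$ be universally measurable convex functions on $\bR^d$, with $g_n=\psi$ on $I$ and $\int(g_n-\psi)\,d\nu<\eps_n$. Then there is a regular sequence with $\Delta(\psi_n)\leq\eps_n$ and
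\[
\liminf_n\psi_n\geq\liminf_ng_n,\qquad\limsup_n\psi_n\geq\limsup_ng_n\qquad\lambda\text{ a.s.}
\]
\end{lemma}

The perturbations will live on faces of a convex set. The faces of $C$ can be too large for this, as the example of the cube shows, while $K$ may carry no mass. We therefore use a set between the two. Let $\mathcal A$ be the countable family of the affine hulls of the faces of $K$, including $\emptyset$.

\begin{lemma}\label{le:S}
There is a convex Borel set $S$, with $K\subseteq S\subseteq C$ and $\nu(S)=1$, such that for every face $F$ of $S$ the set $A_F:=\aff(F\cap K)$ belongs to $\mathcal A$ and satisfies
\[
\nu(F\setminus A_F)=0,\qquad A_F\cap\ri F\subseteq K.
\]
\end{lemma}

We recall some standard facts about the faces of a convex set $S$, see \cite[Section 18]{Roc70}. Each face $F$ equals $S\cap\aff F$, and $S\setminus F$ is convex. Each $y\in S$ lies in the relative interior of exactly one face, namely
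\begin{equation}\label{eq:face}
F(y)=\{w\in S:\ y+t(y-w)\in S\text{ for some rational }t>0\}.
\end{equation}
If $y$ is a convex combination, with positive weights, of points of $S$, then these points lie in $F(y)$.

The last lemma is needed only for Theorem \ref{thm:blow}. It is a variant, for general measures, of Matou\v{s}ek's shallow cutting lemma \cite{Mat92}. By a random set we mean a Borel subset of $\Omega\times\bR^d$, where $\Omega$ is a standard Borel probability space.

\begin{lemma}\label{le:cover}
For $d\geq2$ there is $c_d>0$ with the following property. Let $\sigma$ be a probability carried by a convex Borel set $S\subseteq\bR^d$ with non-empty interior, and let $\eps\in(0,1]$. Then there is a random set $W$ which always satisfies $\sigma(W)\leq\eps$, and such that
\[
\bP(F\subseteq W)\geq c_d\,\eps^{\lfloor d/2\rfloor}\quad\text{for every face $F$ of $S$ with }\sigma(F)=0.
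\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:as}]
\emph{We first prove item 1.} By \eqref{eq:gap} we can choose $x\in I$ which satisfies \eqref{eq:bass} and $\sum_n\Delta_x(\psi_n)<\infty$. For fixed $t$ the expectations in Lemma \ref{le:est} are then summable, so the integrands tend to $0$ a.s. Since $Y\in C$, we have $Y_t\in I$ and so $\psi_n(Y_t)\to\psi(Y_t)\leq\psi(Y)+t\psi(x)$. Hence a.s.
\[
\limsup_n\psi_n(Y)\leq\psi(Y)+t\psi(x)+t|Y-x|(|Z|+b).
\]
Let $t\downarrow0$ along a sequence. As $\pi_x$ is equivalent to $\nu$, we get $\limsup_n\psi_n\leq\psi$, $\nu$ a.s., and we conclude by the inequality in \eqref{eq:SS}.

\medskip
\emph{We now prove item 2.} Given $y\in\bR^d$, choose a subsequence with summable gaps along which $\psi_n(y)$ tends to its upper limit. Let $g$ be the pointwise upper limit of this subsequence. By item 1,
\begin{equation}\label{eq:g}
g\geq0\text{ is Borel and convex},\qquad g=\psi\ \ \nu\text{ a.s.},\qquad g(y)=\limsup_n\psi_n(y).
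\end{equation}
The convex Borel set $\{g<\infty\}$ has full measure, so it contains $K$. As $y$ was arbitrary, $\psi\leq\limsup_n\psi_n<\infty$ on $K$.

Let $O$ be the relative interior of a face of $K$, and let $y\in O\cap\spt(\nu|_O)$. Take a simplex in $O$ which is a relative neighbourhood of $y$. For large $n$ the $\psi_n$ are uniformly bounded at its vertices, hence on the simplex. So they are uniformly Lipschitz on a smaller relative neighbourhood of $y$, on which $\psi$ is continuous. Suppose that $|\psi_n(y)-\psi(y)|>\delta>0$ for infinitely many $n$. Then, for infinitely many $n$, we have $|\psi_n-\psi|>\delta/2$ on a fixed neighbourhood of $y$ in $O$. This neighbourhood has positive measure, which contradicts \eqref{eq:SS}. Thus $\psi_n\to\psi$, $\nu$ a.e.\ on $O$, and $K$ is a countable union of such sets $O$.

\medskip
\emph{We now prove item 3.} Let $S$ be as in Lemma \ref{le:S}; note that $\ri S=I$. Let $N$ be the union of the sets $\ri F$, over all faces $F\neq S$ of $S$ with $\nu(\ri F)=0$. The set $S\setminus N$ is a countable union of relative interiors of faces, so $N$ is Borel. By Lemma \ref{le:S}, every face satisfies $\nu(\ri F\setminus K)\leq\nu(F\setminus A_F)=0$. Hence $\nu$ a.e.\ point of $K^c$ lies in $N$. If $\nu(N)=0$, a fast enough subsequence of any regular sequence will do, so we assume $\nu(N)>0$.

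We run the classical typewriter sequence over the faces. Let $(O_j)_{j\geq1}$ be a base of open sets of $\bR^d$, and put
\[
T(y):=\sum_{j\geq1}3^{-j}\,1_{\{O_j\cap\,\ri F(y)\neq\emptyset\}},\qquad y\in N.
\]
The relation $w\in\ri F(y)$ means that $w\in F(y)$ and $y\in F(w)$, so it is Borel by \eqref{eq:face}. Its sections are $\sigma$-compact. Borel sets with $\sigma$-compact sections have Borel projections \cite[Theorem 18.18]{Kec95}, so $T$ is Borel. The value $T(y)$ determines the closure of $F(y)$, and hence $\ri F(y)$. The level sets of $T$ are therefore the null sets $\ri F$ which make up $N$, and the law of $T$ under $\nu(\cdot|N)$ has no atoms.

Composing $T$ with its distribution function gives a Borel map $\xi:N\to\bR/\mathbb Z$, which is uniformly distributed under $\nu(\cdot|N)$ and constant on each $\ri F\subseteq N$. Lay arcs $J_n$ of length $(\eps_n\wedge1)/2$ end to end around the circle, and put $B_n:=\xi^{-1}(J_n)$. Then $\nu(B_n)\leq\eps_n/2$. Since $\sum_n\eps_n=\infty$, every point of $N$ lies in infinitely many $B_n$. Define
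\begin{equation}\label{eq:env}
g_n(y):=\inf\Big\{\sum_it_i(\psi+1_{B_n})(w_i):\ w_i\in S,\ t_i>0,\ \sum_it_i=1,\ \sum_it_iw_i=y\Big\},
\end{equation}
where the sums are finite. This function is convex, and it is universally measurable because the sets $\{g_n<r\}$ are analytic. Moreover $g_n\geq\psi$, and $g_n\leq\psi+1_{B_n}$ on $S$. As $B_n\cap I=\emptyset$, the hypotheses of Lemma \ref{le:reg} hold.

We claim that the convexification in \eqref{eq:env} does not erase the perturbation. By \eqref{eq:bass}, $\nu$ a.e.\ $y\in N$ equals $\nabla v(z)$ for some point $z$ at which $v$ is differentiable. For such $y$, the function
\[
\beta(w):=\psi(w)+v(z)-\langle w,z\rangle\geq0
\]
is convex and lower semicontinuous, and it vanishes only on $\partial v(z)=\{y\}$. Choose $r>0$ such that all points of $F(y)$ within distance $r$ of $y$ lie in $\ri F(y)$, and set
\[
\delta(y):=1\wedge\min_{|w-y|=r}\beta(w)>0.
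\]
By convexity $\beta(w)\geq\delta(y)$ whenever $|w-y|\geq r$. If $y\in B_n$ then $\ri F(y)\subseteq B_n$, so $\beta+1_{B_n}\geq\delta(y)$ on all of $F(y)$. The points $w_i$ in \eqref{eq:env} lie in $F(y)$, and thus
\[
\sum_it_i(\psi+1_{B_n})(w_i)=\psi(y)+\sum_it_i(\beta+1_{B_n})(w_i)\geq\psi(y)+\delta(y).
\]
It follows that $\limsup_ng_n>\psi$, $\nu$ a.e.\ on $N$. Lemma \ref{le:reg} with $\lambda=\nu$ transfers this to a regular sequence with $\Delta(\psi_n)\leq\eps_n$. Finally, \eqref{eq:SS} gives $\liminf_n\psi_n=\psi$, $\nu$ a.s., since some subsequence converges a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pt}]
Fix $y\in\bR^d$. We will use that, in finite dimension, Jensen's inequality holds for measurable convex functions without any semicontinuity assumption. If $g$ is as in \eqref{eq:g} and $p\in\cP_1^y(\bR^d)$ satisfies $p\ll\nu$, it gives
\[
\limsup_n\psi_n(y)=g(y)\leq\int g\,dp=\int\psi\,dp.
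\]
This proves the upper bound.

\medskip
\emph{We now prove that the bound is attained.} Let $\hat\nu$ be the law on $\bR^{d+1}$ of $(X,\psi(X)+E)$, where $X\sim\nu$ and $E$ is an independent exponential variable. If $(y,r)\in\core(\hat\nu)$, then by \eqref{eq:CM} it is the barycentre of some $\hat p\ll\hat\nu$. The first marginal $p$ of $\hat p$ satisfies $p\ll\nu$ and $\int\psi\,dp\leq r$, so $r\geq\overline\psi(y)$.

Thus for each rational $r<\overline\psi(y)$ there is a convex Borel set $H_r$ of full $\hat\nu$-measure which omits $(y,r)$. Replace $H_r$ by $\bigcap_{j=0}^\infty(H_r-(0,j))$. This set still has full measure, because the law of $E+j$ is absolutely continuous with respect to that of $E$. By convexity it is also stable under increasing the last coordinate. Hence $h_r(w):=\inf\{s\in\mathbb Q:(w,s)\in H_r\}$ is Borel and convex, $h_r(y)\geq r$, and $h_r\leq\psi$, $\nu$ a.s. So the Borel convex function $h:=\psi\vee\sup_rh_r$ satisfies
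\[
h\geq\psi,\qquad h=\psi\ \ \nu\text{ a.s.},\qquad h(y)\geq\overline\psi(y).
\]
We have $h^*\leq v$, and for Lebesgue a.e.\ $z$
\[
h^*(z)\geq\langle\nabla v(z),z\rangle-h(\nabla v(z))=\langle\nabla v(z),z\rangle-\psi(\nabla v(z))=v(z).
\]
The finite convex functions $h^*$ and $v$ therefore coincide. So $\psi$ is the closure of $h$, and $h=\psi$ on $I$. Lemma \ref{le:reg} with $g_n=h$ and $\lambda=\delta_y$ yields a regular sequence with $\Delta(\psi_n)\leq\eps_n$ and $\liminf_n\psi_n(y)\geq\overline\psi(y)$, as required.

Finally, $\overline\psi=\infty$ on $K^c$ by \eqref{eq:CM}. Conversely, if $\overline\psi(y)=\infty$, then $\{h<\infty\}$ is a convex Borel set of full measure which omits $y$, so $y\notin K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blow}]
\emph{We first prove item 1.} Put $k:=\lfloor d/2\rfloor$, and let $S$ be as in Lemma \ref{le:S}. Set $\rho_\emptyset:=1$. For non-empty $A\in\mathcal A\setminus\{\bR^d\}$, let $\rho_A$ be the multiple of $\dist(\cdot,A)$ with $\int\rho_A\,d\nu=1$. Define the probabilities $\sigma_A:=\rho_A\nu$. By Lemma \ref{le:S}, for $y\in S\setminus K$ the set $A=A_{F(y)}$ omits $y$, and
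\begin{equation}\label{eq:null}
\rho_A(y)>0,\qquad\sigma_A(F(y))=0.
\end{equation}

Choose $M_n\geq\eps_n$ tending to $\infty$ so slowly that $\sum_n(\eps_n/M_n)^k=\infty$. Split $\bN$ into sets $\bN_A$, $A\in\mathcal A\setminus\{\bR^d\}$, on each of which this series diverges. For $n\in\bN_A$ let $W_n$ be given by Lemma \ref{le:cover} with $\sigma=\sigma_A$ and $\eps=\eps_n/(2M_n)$, the $W_n$ being independent. Put
\[
U_n:=\{y\in S:F(y)\subseteq W_n\},\qquad g_n:=\psi+M_n\rho_A1_{U_n}\ \text{ on }S,\qquad g_n:=\infty\ \text{ on }S^c.
\]
If $y\in U_n$ lies strictly between $w,w'\in S$, then $F(w),F(w')\subseteq F(y)$ and so $w,w'\in U_n$. As $\rho_A$ is convex and non-negative, it follows that $g_n$ is convex. Since $U_n\subseteq W_n$, we have $\int(g_n-\psi)\,d\nu\leq\eps_n/2$. Also $U_n\cap I=\emptyset$, because $F(y)=S$ for $y\in I$, whereas $\sigma_A(W_n)\leq1/2$.

By \eqref{eq:face} the set $\{(\omega,y):y\in U_n(\omega)\}$ is coanalytic, hence universally measurable. Fix $y\in S\setminus K$ and $A=A_{F(y)}$. By \eqref{eq:null}, Lemma \ref{le:cover} and the second Borel--Cantelli lemma, a.s.\ $y\in U_n$ for infinitely many $n\in\bN_A$, and then $\limsup_ng_n(y)=\infty$. By Fubini's theorem there is one $\omega$ for which this holds at $\nu$ a.e.\ $y\notin K$. We conclude by Lemma \ref{le:reg} with $\lambda=\nu$.

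\medskip
\emph{We now construct the pair in item 2.} Put $k:=\lfloor(d+1)/3\rfloor$. If $k=1$ we take $\mu=\delta_0$ and $\nu$ uniform on the unit sphere $\Gamma$, and apply item 1 of Theorem \ref{thm:as}. For $k\geq2$ define
\[
\Phi(t,s):=(t,t^2,\dots,t^{2k-2},\ s,st,\dots,st^{k-1},\ s^2)\in\bR^{3k-1}\subseteq\bR^d.
\]
For a polynomial $P$ of degree less than $k$ with coefficients in $[0,1]$, put
\[
y_P:=\int_0^1\Phi(t,P(t))\,dt,
\]
and let $\Gamma$ be the compact set of all these points. Under $\bP$, let the $k$ coefficients of $P$ be independent and uniform on $[0,1]$.

Let $\nu_1$ be the image under $\Phi$ of the uniform law on $[0,1]\times[0,k]$, and $\nu_2$ the law of $y_P$. Let $\nu_3$ be uniform on the remaining basis vectors $e_{3k},\dots,e_d$, or $\nu_3:=\nu_1$ if there are none. Set $\nu:=(\nu_1+\nu_2+\nu_3)/3$ and $\mu:=\delta_x$, where $x$ is the barycentre of $\nu$. This pair is irreducible, and $\spt\nu$ is compact and affinely spans $\bR^d$.

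For each $P$ there is an affine function $\ell_P$ with $\ell_P(\Phi(t,s))=(s-P(t))^2$ and $\ell_P(e_i)=1$ for $i\geq3k$. It satisfies $\ell_P(y_{\tilde P})=\int_0^1(\tilde P-P)^2dt$. So the convex set $\{\ell_P>0\}$ has full $\nu$-measure and omits $y_P$, which shows that $\Gamma\subseteq K^c$.

\medskip
\emph{We now prove that it is costly for a convex function to be large on $\Gamma$.} For a Borel set $E\subseteq\bR^d$, let $\eta_P(E)$ be the Lebesgue measure of $\{t\in[0,1]:\Phi(t,P(t))\in E\}$. We claim that there are $c\in(0,1/2]$ and $c'<\infty$, depending only on $k$, such that
\begin{gather}
f(y_P)>M\ \Longrightarrow\ \eta_P(\{f>M\})\geq2c\qquad\text{for Borel convex $f$ and }M\in\bR,\label{eq:depth}\\
\bP\big(\eta_P(E)\geq c\big)\leq c'\,\nu(E)^k\qquad\text{for Borel }E.\label{eq:expand}
\end{gather}

Let $V$ be the affine hull of the curve $t\mapsto\Phi(t,P(t))$, and suppose $f(y_P)>M$. The convex set $V\cap\{f\leq M\}$ omits $y_P\in V$. So some non-constant affine function $a$ on $V$ vanishes at $y_P$ and is non-positive on this set. Then $q(t):=a(\Phi(t,P(t)))$ is a non-zero polynomial of degree at most $2k-2$, with $\int_0^1q\,dt=0$. It is positive on a subset of $[0,1]$ of measure at least $\|q\|_{L^1[0,1]}/(2\|q\|_{L^\infty[0,1]})$. This ratio is bounded below by the equivalence of norms in finite dimension, and \eqref{eq:depth} follows.

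For \eqref{eq:expand} we sample each curve at $k$ points, as in Drury's argument for $k$-plane transforms \cite{Dru84}. Let $G$ be the set of $(t_1,\dots,t_k)\in[0,1]^k$ with $|t_i-t_j|\geq\delta$ for $i\neq j$, where $\delta>0$ is so small that $G$ has measure at least $1-c^k/2$. If $\eta_P(E)\geq c$, then
\[
\int_G\prod_{i=1}^k1_E\big(\Phi(t_i,P(t_i))\big)\,dt_1\cdots dt_k\geq\frac{c^k}{2}.
\]
For $(t_i)_i\in G$ the random vector $(P(t_i))_i$ takes values in $[0,k]^k$. By the Vandermonde formula its density is at most $\delta^{-k(k-1)/2}$. The expectation of the integral above is therefore at most $\delta^{-k(k-1)/2}(k\nu_1(E))^k$. Since $\nu_1\leq3\nu$, Markov's inequality gives \eqref{eq:expand}.

\medskip
\emph{We now prove item 2.} Let $(\psi_n)_n$ be a normalised sequence with $\sum_n\Delta(\psi_n)^k<\infty$. Here $\Delta_x=\Delta$, and the variable $Y\sim\nu$ of \eqref{eq:bass} is bounded. Fix $R>0$. As $\psi_n(x)$ converges, Lemma \ref{le:est} with $t=1$ and Markov's inequality give $M<\infty$ such that, for large $n$,
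\[
\bP\big(\psi_n(Y)>M,\ |Z|\leq R\big)\leq\Delta(\psi_n).
\]
Put $E^R:=\{y:\bP(|Z|>R\mid Y=y)>1/2\}$ and $E_n:=\{\psi_n>M\}\setminus E^R$. Then $\nu(E^R)\leq2\bP(|Z|>R)$, and $\nu(E_n)\leq2\Delta(\psi_n)$ for large $n$.

By \eqref{eq:depth}, if $\psi_n(y_P)>M$ then $\eta_P(E^R)\geq c$ or $\eta_P(E_n)\geq c$. By \eqref{eq:expand} and the Borel--Cantelli lemma, the second alternative a.s.\ occurs for only finitely many $n$. Using \eqref{eq:expand} once more, we get
\[
\nu_2\big(\limsup_n\psi_n=\infty\big)\leq c'\big(2\bP(|Z|>R)\big)^k,
\]
and the right-hand side vanishes as $R\to\infty$. All points of $\Gamma$ have first coordinate $1/2$, so $\nu_1(\Gamma)=\nu_3(\Gamma)=0$ and $\nu|_\Gamma=\nu_2/3$. This concludes the proof.
\end{proof}

\section{Proofs of lemmas}\label{se:lemmas}

We prove Lemmas \ref{le:est}, \ref{le:reg} and \ref{le:S} in this order. We then deduce Lemma \ref{le:cover} from an auxiliary statement on triangulations.

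\begin{proof}[Proof of Lemma \ref{le:est}]
Since $(\psi_n)_n$ converges at the vertices of a simplex in $I$ around $x$, there are $r,M>0$ such that $\psi_n\leq M$ on the closed ball of radius $r$ about $x$, for all large $n$. Fix such an $n$ with $\Delta_x(\psi_n)\leq1$; in particular $\psi_n(Y)$ is integrable. Define
\[
H(w):=\inf\big\{\bE[\psi_n(U)-\langle U,Z\rangle]:\ U\in L^2,\ \bE U=w\big\}\in[-\infty,\infty].
\]
This function is convex, and taking $U$ constant shows that $H\leq\psi_n$. By \eqref{eq:gap} and \eqref{eq:bass},
\begin{equation}\label{eq:H}
H(x)\geq\varphi^{\psi_n}(x)=\bE[\psi_n(Y)-\langle Y,Z\rangle]-\Delta_x(\psi_n)\geq-\mcov(\pi_x,\gamma)-1.
\end{equation}
So $H$ is finite at $x$ and at most $M$ on the ball. It is therefore proper, and it has a subgradient $z_n$ at $x$, which satisfies
\[
|z_n|\leq b:=(M+\mcov(\pi_x,\gamma)+1)/r.
\]
For every $U\in L^2$, the subgradient inequality, \eqref{eq:H} and $\bE Y=x$ give
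\begin{align*}
\bE[\psi_n(U)-\langle U,Z+z_n\rangle]&\geq H(\bE U)-\langle\bE U,z_n\rangle\geq H(x)-\langle x,z_n\rangle\\
&\geq\bE[\psi_n(Y)-\langle Y,Z+z_n\rangle]-\Delta_x(\psi_n).
\end{align*}
Let $D:=\psi_n(Y)-\psi_n(Y_t)-t\langle Y-x,Z+z_n\rangle$. Take $U=Y_t$ on $\{D>0\}$ and $U=Y$ elsewhere. We obtain $\bE[D^+]\leq\Delta_x(\psi_n)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:reg}]
Choose $\lambda_0\in\cP_1(\bR^d)$ whose atoms form a dense subset of $I$, and put $\theta:=\nu+\lambda+\lambda_0$. Let $\mathcal L\subseteq L^1(\theta)$ be the convex cone of maxima of finitely many affine functions. Fix $n$, and consider the non-empty convex set
\[
\mathcal U:=\{u\in L^1(\theta):\ g_n\wedge n\leq u\leq g_n\}.
\]
We claim that the $L^1(\theta)$-distance between $\mathcal L$ and $\mathcal U$ is zero. Otherwise the Hahn--Banach theorem gives a bounded Borel function $h$ such that
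\[
\sup_{u\in\mathcal U}\int uh\,d\theta<\inf_{\ell\in\mathcal L}\int\ell h\,d\theta=0,
\]
where the equality holds because $\mathcal L$ is a cone. By this equality, the measures $h^-\theta$ and $h^+\theta$ have the same mass and $h^-\theta\leqc h^+\theta$. Strassen's theorem and Jensen's inequality then yield $\int g_nh^-d\theta\leq\int g_nh^+d\theta$. On the other hand, take $u=g_n\wedge j$ on $\{h>0\}$ and $u=g_n\wedge n$ elsewhere, and let $j\to\infty$. This gives $\int g_nh^+d\theta<\int(g_n\wedge n)h^-d\theta$, a contradiction.

We can thus pick $\ell_n\in\mathcal L$ such that
\begin{equation}\label{eq:approx}
\int\Big((\ell_n-g_n)^++(g_n\wedge n-\ell_n)^+\Big)d\theta<\min\Big\{2^{-n},\ \eps_n-\int(g_n-\psi)\,d\nu\Big\}.
\end{equation}
In particular $\int(\ell_n-\psi)^+d\nu<\eps_n$, and the integrand in \eqref{eq:approx} tends to $0$, $\theta$ a.e.

Let $(f_m)_m$ be a regular sequence. Since $\varphi^f$ increases with $f$, we have
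\[
\Delta(f_m\vee\ell_n)\leq\Delta(f_m)+\int(\ell_n-f_m)^+d\nu.
\]
The integrand is dominated by $\ell_n^+$. So, by \eqref{eq:SS} and Fatou's lemma, the upper limit of the right-hand side as $m\to\infty$ is at most $\int(\ell_n-\psi)^+d\nu<\eps_n$. Choose $m_n\geq n$ such that $\psi_n:=f_{m_n}\vee\ell_n$ satisfies $\Delta(\psi_n)\leq\eps_n$.

Clearly $0\leq\psi_n\in C_q^{\mathrm{aff}}(\bR^d)$, and $\psi_n\to\infty$ on $C^c$. At each atom of $\lambda_0$ we have $g_n=\psi$, hence $\limsup_n\ell_n\leq\psi$ and $\psi_n\to\psi$. These atoms are dense in $I$, so $\psi_n\to\psi$ on $I$ by \cite[Theorem 10.8]{Roc70}. Thus $(\psi_n)_n$ is a regular sequence. The two inequalities in the statement follow from $(g_n\wedge n-\psi_n)^+\to0$, $\lambda$ a.s.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:S}]
For each $A\in\mathcal A$ choose a countable dense subset $D_A$ of $A\setminus K$. By the definition of $K$, each point of $\bigcup_AD_A$ is omitted by some convex Borel set of full measure. Let $S$ be the intersection of $C$ with these countably many sets. Then $S$ is convex and Borel, $\nu(S)=1$, $K\subseteq S\subseteq C$, and $S$ misses every $D_A$.

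Let $F$ be a face of $S$. Then $F\cap K$ is a (possibly empty) face of $K$, so $A_F\in\mathcal A$. The set $F=S\cap\aff F$ is convex and Borel, so $\core(\nu|_F)\subseteq F\cap K$. As $A_F$ is closed, it contains $\spt(\nu|_F)$, and hence $\nu(F\setminus A_F)=0$.

Now let $y\in A_F\cap\ri F$. Since $A_F\subseteq\aff F$, some open neighbourhood of $y$ in $A_F$ is contained in $F\subseteq S$. This neighbourhood misses $D_{A_F}$, and so by density it misses $A_F\setminus K$. Therefore $y\in K$.
\end{proof}

For Lemma \ref{le:cover} we use the random sampling method of Clarkson and Shor \cite{CS89}, with the symmetry argument of \cite{GW01}. Let $R_0$ be the vertex set of a simplex with $0$ in its interior. For finite $R\subseteq\bR^d$ consider the $d$-dimensional polytope
\[
Q(R):=\{u\in\bR^d:\ \langle u,w\rangle\leq1\text{ for all }w\in R_0\cup R\}.
\]
The following properties of its bottom-vertex triangulation are standard. We include the argument because our points need not be in general position.

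\begin{lemma}\label{le:tri}
Let $d\geq2$. There are simplicial complexes $\cT(R)$ with union $Q(R)$, depending in a Borel way on $R$, such that:
\begin{enumerate}
\item if $m\geq1$ and $|R|\leq m$, then $\cT(R)$ has at most $c'_d\,m^{\lfloor d/2\rfloor}$ simplices, where $c'_d$ depends only on $d$;
\item for each $\tau\in\cT(R)$ there is $R_\tau\subseteq R$, with $|R_\tau|\leq d(d+1)$, such that $\tau\in\cT(R')$ whenever $R_\tau\subseteq R'\subseteq R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a complete flag $Q_0\subset\dots\subset Q_d=Q(R)$ of faces, with $\dim Q_i=i$, let $u_i$ be the lexicographically smallest point of $Q_i$. Consider the flags for which $u_0,\dots,u_d$ are distinct. The simplices with these vertices, together with their faces, form the bottom-vertex triangulation $\cT(R)$ of $Q(R)$, see \cite[Section 6.5]{Mat02}. The construction is semi-algebraic in the points of $R$, hence Borel.

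The polytope $Q(R)$ has as many complete flags as its polar, which has at most $m+d+1$ vertices. Among $d$-polytopes with $n$ vertices the cyclic polytope has the most complete flags \cite{BE00}, and it has $O(n^{\lfloor d/2\rfloor})$ of them. This proves item 1.

For item 2 it suffices to treat a simplex $\tau$ which comes from a flag as above. Put $V_i:=\aff Q_i$, so that $Q_i=Q(R)\cap V_i$. For $1\leq i\leq d$, the face $Q_{i-1}$ is a facet of $Q_i$, so one of the constraints defining $Q(R)$ has a boundary hyperplane which meets $V_i$ exactly in $V_{i-1}$. Moreover, the convex set of the points of $V_i$ which lexicographically precede $u_i$ misses $Q(R)$. By Helly's theorem, it already misses the intersection of at most $d$ of the constraints.

Let $R_\tau$ consist of the points of $R$ which index these at most $d(d+1)$ constraints. If $R_\tau\subseteq R'\subseteq R$, the sets $Q(R')\cap V_i\supseteq Q_i$ form a complete flag of $Q(R')$, whose smallest points are again the $u_i$. So $\tau\in\cT(R')$.
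\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cover}]
After a translation, we can take $R_0$ in the interior of $S$. Put $b:=d(d+1)$ and $m:=\lceil(2b+1)/\eps\rceil$. For a simplex $\tau$ define the open set
\[
W_\tau:=\{w\in\bR^d:\ \langle u,w\rangle>1\text{ for some }u\in\tau\}.
\]
Draw $w_1,\dots,w_m$ independently from $\sigma$, and then draw $\tau$ uniformly from $\cT(\{w_1,\dots,w_m\})$. Set $W:=W_\tau$ if $\sigma(W_\tau)\leq\eps$, and $W:=\emptyset$ otherwise.

Let $F$ be a non-empty face with $\sigma(F)=0$. The convex set $S\setminus F$ has full measure and contains the interior of $S$. So it contains a compact convex set $L\supseteq R_0$ with $\sigma(L)\geq1-1/(2m)$. Since $F=S\cap\aff F$, the sets $L$ and $\aff F$ are disjoint. As $0$ is interior to $L$, strict separation gives $u\in\bR^d$ with
\[
\langle u,\cdot\rangle\leq1\ \text{ on }L,\qquad\langle u,\cdot\rangle>1\ \text{ on }F.
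\]
For finite $R\subseteq L$ we have $u\in Q(R)$. Let $\tau(R)$ be the unique simplex of $\cT(R)$ whose relative interior contains $u$. Then $F\subseteq W_{\tau(R)}$.

Put $R_j:=\{w_1,\dots,w_j\}$. The event $R_m\subseteq L$ has probability at least $1/2$, and we now condition on it. The $w_i$ are then independent with law $\sigma_L:=\sigma(\cdot|L)$; let $w_{m+1}$ be one more independent point with this law. If $w_{m+1}\in W_{\tau(R_m)}$, then $\tau(R_m)$ is not contained in $Q(R_{m+1})$, so $\tau(R_m)\neq\tau(R_{m+1})$. By item 2 of Lemma \ref{le:tri}, there are at most $b$ indices among $1,\dots,m+1$ whose deletion changes $\tau(R_{m+1})$. By symmetry,
\[
\bE\big[\sigma_L(W_{\tau(R_m)})\big]\leq\bP\big(\tau(R_m)\neq\tau(R_{m+1})\big)\leq\frac b{m+1}.
\]
By Markov's inequality, with conditional probability at least $1/2$,
\[
\sigma(W_{\tau(R_m)})\leq\sigma_L(W_{\tau(R_m)})+\sigma(L^c)\leq\frac{2b+1}m\leq\eps.
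\]

Hence, with unconditional probability at least $1/4$, some $\tau\in\cT(R_m)$ satisfies $F\subseteq W_\tau$ and $\sigma(W_\tau)\leq\eps$. By item 1 of Lemma \ref{le:tri} we conclude that $\bP(F\subseteq W)\geq(4c'_d\,m^{\lfloor d/2\rfloor})^{-1}$. The claim follows, since $m\leq(2b+2)/\eps$.
\end{proof}

\end{document}
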